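**From Euclidean to Locally Convex Spaces: Recession Conditions, Solid Cones and Independence from ZFC**

Claude

*Autonomous unpublished manuscript*

The generalized Fan's theorem of Dinh, Goberna and López combines a recession condition with the requirement, in infinite dimension, that the characteristic cone of the convex system be solid. We prove that ZFC, if consistent, does not decide whether there is an infinite-dimensional locally convex space in which, for countable systems, the recession condition already implies weak\*-solidity. Under Martin's axiom we construct such a space. It is reflexive and self-dual, and it satisfies Euclidean forms of theorems of Helly, Steinitz and Minkowski. Under the consistent inequality $\mathfrak u<\min\{\mathfrak g,\mathfrak s\}$, we show that every infinite-dimensional locally convex space contains an infinite-dimensional closed convex set without half-lines, which excludes such a space.

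## 1. Introduction

Let $X$ be a real locally convex Hausdorff space (an lcs, in brief). Its dual $X^*$ always carries the weak\*-topology. We study systems

$$\sigma:=\{f_t(x)\le 0,\ t\in T;\ x\in C\}$$

under the standing assumption of [8]:

(**A**) The set $C\subset X$ is nonempty, closed and convex, and each $f_t:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (l.s.c.).

The *characteristic cone* of $\sigma$ is

$$K:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{epi}f_t^*\cup\operatorname{epi}\delta_C^*\Big\}\subset X^*\times\mathbb R ,$$

and the *recession condition* is

(**R**) $\quad C^\infty\cap\{z\in X\mid f_t^\infty(z)\le0,\ t\in T\}=\{0\}$.

In $\mathbb R^n$, condition (**R**) yields a consistency theorem, a zero duality gap and the existence of minimizers [15]. Dinh, Goberna and López [8, Theorems 3.5 and 4.4] carried the first two conclusions to an arbitrary lcs. Their condition (**D**) adds to (**R**), when $X$ is infinite-dimensional, that $K$ be *solid*. Throughout, this means that $K$ has nonempty weak\*-interior. They also showed that (**R**) does not guarantee minimizers in $\ell^2$ [8, Example 5.3]. Related work likewise supplements recession conditions with interiority or local compactness, or passes to closures [1, 9, 12].

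Is the case distinction in (**D**) really a distinction between finite and infinite dimension? We ask the same about three other groups of Euclidean theorems. All the following properties hold when $\dim X<\infty$.

(**P1**) If $\sigma$ satisfies (**A**) and (**R**), and $T$ is countable, then $K$ is solid.

(**P2**) (Helly; cf. [7].) For each nonempty closed convex set $C$ with $C^\infty=\{0\}$ there is $N\in\mathbb N$ with the following property. A system satisfying (**A**) with constraint set $C$ is consistent whenever all its subsystems with at most $N$ inequalities, and the same $C$, are consistent.

(**P3**) (Steinitz and Minkowski.) Each nonempty closed convex set $C$ with $C^\infty=\{0\}$ is compact and is the convex hull of its extreme points.

(**P4**) (Minkowski and Slater; cf. [11].) Each closed convex set has a nonzero normal at every boundary point. Moreover, $K$ is weak\*-closed for each linear system $\{a_t(x)\le b_t,\ t\in T\}$ such that $T$ is compact, $t\mapsto(a_t,b_t)\in X^*\times\mathbb R$ is continuous, and some point satisfies all the inequalities strictly.

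The answer depends on the axioms of set theory. The cardinals $\mathfrak u$, $\mathfrak g$ and $\mathfrak s$ are recalled in Section 2.

**Theorem 1.1.**

(*i*) *Assume Martin's axiom (for instance, assume the continuum hypothesis). Then there is an infinite-dimensional reflexive lcs, isomorphic to its dual, which satisfies all of* (**P1**)–(**P4**).

(*ii*) *Assume $\mathfrak u<\min\{\mathfrak g,\mathfrak s\}$. Then an lcs which satisfies any one of* (**P1**)–(**P4**) *is finite-dimensional.*

*Consequently, if ZFC is consistent, then for each of the four properties, the assertion that it characterizes the finite-dimensional spaces among all lcs is independent of ZFC.*

Both parts rest on the following property of $X$:

(**F**) Every nonempty closed convex set $C\subset X$ with $C^\infty=\{0\}$ is finite-dimensional.

Section 2 collects the notation and the results we quote. Section 3 constructs the space in (*i*) and derives consistency, Farkas and existence theorems in it under (**R**). Section 4 shows that, under the hypothesis in (*ii*), (**F**) fails in every infinite-dimensional lcs. Section 5 completes the proof of Theorem 1.1.

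## 2. Preliminaries

We use the notation of [8] for conjugates, indicator functions, normal cones, recession cones and recession functions. The dimension of a set is that of its linear span, and $D^\circ:=\{v\in X^*\mid v\le1\text{ on }D\}$. We write $\mathbb R_+^{(T)}$ for the finitely supported families of nonnegative numbers, and sums are taken over their supports.

If $C$ is nonempty, closed and convex, then

$$C^\infty=\{z\in X\mid v(z)\le0\text{ for every }v\in X^*\text{ bounded above on }C\}.\tag{1}$$

If $f$ is proper, convex and l.s.c., and $[f\le\eta]:=\{x\mid f(x)\le\eta\}$ is nonempty, then

$$[f^\infty\le0]=[f\le\eta]^\infty=\{z\in X\mid v(z)\le0\text{ for all }v\in\operatorname{dom}f^*\}\tag{2}$$

(see [8, Section 2]).

**Lemma 2.1.** *Let $C$ be an infinite-dimensional compact convex subset of an lcs, with $0\in C$. Then there is a compact set $S\subset C$ such that $\operatorname{cl}\operatorname{conv}S\not\subset\operatorname{span}S$.*

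**Proof.** Take linearly independent $e_n\in C$ and put $S:=\{0\}\cup\{e_n/n\mid n\in\mathbb N\}$. Both $S$ and $D:=\operatorname{cl}\operatorname{conv}S$ are compact. Suppose that $D\subset\operatorname{span}S$. By Baire's theorem, some $V_n:=\operatorname{span}\{e_1,\dots,e_n\}$ contains a neighborhood, relative to $D$, of a point $x\in D$. Every segment from $x$ to another point of $D$ then has an initial part in $V_n$. Hence $D\subset V_n$, which is false. □

We now turn to set theory, for which [3] is a general reference. Let $\mathbb N=\{1,2,\dots\}$ and $\mathfrak c=2^{\aleph_0}$.

*Martin's axiom* (MA) states that, in a partially ordered set with the countable chain condition, any family of fewer than $\mathfrak c$ dense sets is met by a filter. It follows from the continuum hypothesis.

For functions $\mathbb N\to\mathbb R_+$, we write $m\le^*h$ if $m(n)\le h(n)$ for all large $n$. A family $\mathcal M$ of such functions is *bounded* if a single $h$ satisfies $m\le^*h$ for all $m\in\mathcal M$. It is *dominating* if for each $h$ there is $m\in\mathcal M$ with $h\le^*m$.

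A set $S\subset\mathbb N$ *splits* an infinite set $A$ if $A\cap S$ and $A\setminus S$ are both infinite.

A family $\mathcal G$ of infinite subsets of $\mathbb N$ is *groupwise dense* if it has two properties. First, it contains every infinite $Z'$ such that $Z'\setminus Z$ is finite for some $Z\in\mathcal G$. Second, for each partition of $\mathbb N$ into finite intervals, it contains a union of some of these intervals.

The four cardinals we need are the following:

- $\mathfrak d$ is the least size of a dominating family.
- $\mathfrak u$ is the least size of a base of a free ultrafilter on $\mathbb N$.
- $\mathfrak g$ is the least number of groupwise dense families with empty intersection.
- $\mathfrak s$ is the least size of a family of sets such that every infinite subset of $\mathbb N$ is split by a member.

Thus, given fewer than $\mathfrak s$ sets, every infinite set has an infinite subset split by none of them. In ZFC one has $\mathfrak s\le\mathfrak d$. For an ultrafilter $\mathcal U$ and a map $\varphi:\mathbb N\to\mathbb N$, put $\varphi(\mathcal U):=\{Y\mid\varphi^{-1}(Y)\in\mathcal U\}$. We quote two results.

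**Lemma 2.2 (Blass and Laflamme [4]).** *If $\mathfrak u<\mathfrak g$, then for any two free ultrafilters $\mathcal U,\mathcal V$ on $\mathbb N$ there is a finite-to-one map $\varphi$ with $\varphi(\mathcal U)=\varphi(\mathcal V)$.*

**Lemma 2.3 (Blass and Shelah [6], Blass and Laflamme [4]).** *If ZFC is consistent, then so is ZFC together with $\mathfrak u=\aleph_1$ and $\mathfrak g=\mathfrak s=\aleph_2$.*

The model is the one constructed in [6] for the near coherence of filters, where $\mathfrak u=\aleph_1$ and $\mathfrak s=\mathfrak c=\aleph_2$. For the inequality $\mathfrak u<\mathfrak g$ in it, see [4].

## 3. Consistency under the Recession Condition

**Theorem 3.1.** *Assume* MA. *There is a vector space $X$ of dimension $\mathfrak c$, with a nondegenerate symmetric bilinear form $\langle\cdot,\cdot\rangle$, which has the following property for the weak topology of this form:*

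(**L**) *For each countable family of infinite-dimensional closed convex sets $C_i\subset X$, there is $z\ne0$ such that $\pm z\in C_i^\infty$ for all $i$.*

**Proof.** Let $X$ have the Hamel basis $\{z_\alpha,u_\alpha\mid\alpha<\mathfrak c\}$. Put

$$\Gamma_\alpha:=\{z_\beta,u_\beta\mid\beta<\alpha\},\qquad X_\alpha:=\operatorname{span}\Gamma_\alpha .$$

There are $\mathfrak c$ countable families of linearly independent sequences in $X$. Each lies in some $X_\alpha$, since $\mathfrak c$ has uncountable cofinality. List these families so that each occurs $\mathfrak c$ times, and replace the entry of index $\alpha$ by the empty family if it does not lie in $X_\alpha$. We obtain a list $(\mathcal S_\alpha)_{\alpha<\mathfrak c}$ in which every family occurs and $\mathcal S_\alpha$ lies in $X_\alpha$.

*Step 1: the form.* We proceed by recursion, taking unions at limit ordinals. Suppose that the form is defined on $X_\alpha$. We claim that there is a linear form $g_\alpha$ on $X_\alpha$ with the following property. For each sequence $(x_n)\in\bigcup_{\beta\le\alpha}\mathcal S_\beta$, finite set $F\subset\Gamma_\alpha$, $k\in\mathbb N$ and $\varepsilon\in\{-1,1\}$, some $n$ satisfies

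$$\varepsilon g_\alpha(x_n)>k\Big(1+\sum_{e\in F}|\langle e,x_n\rangle|\Big).\tag{3}$$

Consider the finite partial functions $p$ from $\Gamma_\alpha$ to $\mathbb Q$, ordered by extension. This ordered set has the countable chain condition. Given $p$ and the data above, linear independence provides an $x_n$ whose support is not contained in the domain of $p$. We can therefore extend $p$ to that support so that (3) holds. Thus each instance of (3) determines a dense set, and so does each requirement that a given $e\in\Gamma_\alpha$ be in the domain. There are at most $|\alpha|+\aleph_0<\mathfrak c$ such sets, and MA gives $g_\alpha$.

Extend the form symmetrically to $X_{\alpha+1}$ by

$$\langle z_\alpha,x\rangle=0,\qquad\langle u_\alpha,x\rangle=g_\alpha(x)\qquad(x\in X_\alpha),$$

$$\langle z_\alpha,z_\alpha\rangle=\langle u_\alpha,u_\alpha\rangle=0,\qquad\langle z_\alpha,u_\alpha\rangle=1 .$$

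Nondegeneracy is preserved. Indeed, let $y=au_\alpha+bz_\alpha+y'$, with $y'\in X_\alpha$, be orthogonal to $X_{\alpha+1}$. Pairing with $z_\alpha$ gives $a=0$. Pairing with $X_\alpha$ then gives $y'=0$, and pairing with $u_\alpha$ gives $b=0$. Nondegeneracy also passes to increasing unions. Note that $\langle z_\beta,z_\gamma\rangle=0$ for all $\beta,\gamma$.

*Step 2: property* (**L**). Choose a linearly independent sequence in each $C_i$, and let $\mathcal S_\beta$ be the resulting family. Fix $i$, with its sequence $(x_n)$, and let $y\in X$ be such that $\langle y,\cdot\rangle$ is bounded above on $C_i$.

Suppose that $y$ has a nonzero coordinate at some $u_\alpha$ with $\alpha\ge\beta$. Take the largest such $\alpha$ and call the coordinate $a$. The vectors $z_\gamma$ with $\gamma\ge\alpha$ are orthogonal to $X_\beta$. Hence there are a finite set $F\subset\Gamma_\alpha$ and scalars $c_e$ such that

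$$\langle y,x_n\rangle=a\,g_\alpha(x_n)+\sum_{e\in F}c_e\langle e,x_n\rangle\quad\text{for all }n .$$

Apply (3) with $\varepsilon=\operatorname{sign}a$ and any $k$ such that $k|a|\ge|c_e|$ for all $e\in F$. We get $\langle y,x_n\rangle\ge k|a|$ for some $n$. Since $k$ is arbitrarily large, this is a contradiction.

Therefore $y\in X_\beta+\operatorname{span}\{z_\gamma\mid\gamma\ge\beta\}$, and so $\langle y,z_\beta\rangle=0$. By (1), $\pm z_\beta\in C_i^\infty$. □

The recursion follows the classical pattern of Luzin sets: each new object is generic with respect to all earlier requirements. The symmetry of the form makes $y\mapsto\langle y,\cdot\rangle$ a topological isomorphism of $X$ onto $X^*$. Hence $X^*$ also satisfies (**L**).

**Theorem 3.2.** *Assume* MA, *and let $X$ be the space of Theorem 3.1. Then $X$ is reflexive and satisfies* (**F**) *and* (**P1**)–(**P4**).

**Proof.** Applying (**L**) to a single set gives (**F**), both in $X$ and in $X^*$. The closed convex hull of a nonempty bounded set has trivial recession cone, so bounded sets are finite-dimensional in both spaces. The strong and weak topologies therefore coincide on each of them, and $X$ is reflexive.

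[(**P1**)] Choose real numbers $\eta_t>\inf f_t$. By (**R**) and (2), the countably many sets $C$ and $[f_t\le\eta_t]$ have no common nonzero recession direction. By (**L**), one of them is finite-dimensional.

The sets $[f_t\le\eta_t]$ and $\operatorname{dom}f_t$ have the same span, since a segment from a point where $f_t<\eta_t$ to any point of $\operatorname{dom}f_t$ has an initial part in $[f_t\le\eta_t]$. Thus one of the functions $\delta_C$, $f_t$, say $h$, has its domain in a finite-dimensional subspace $M$. It follows that $h^*(u+v)=h^*(u)$ whenever $v\in M^\perp$.

The nonempty convex set $Q:=K+\operatorname{epi}h^*$ is contained in $K$ and is invariant under translations by $M^\perp\times\{0\}$. It is therefore the preimage of a convex set $Q_0$ under the continuous restriction map of $X^*\times\mathbb R$ onto $M^*\times\mathbb R$. It suffices to show that $Q_0$ has nonempty interior.

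If not, $Q_0$ lies in a hyperplane. So there is $(z,r)\in M\times\mathbb R$, not zero, such that $(v,\alpha)\mapsto v(z)+r\alpha$ is constant on $Q$. This form is then constant on $K$, and hence vanishes there. Since $(0,1)\in K$, we get $r=0$. Thus $z$ annihilates $\operatorname{dom}\delta_C^*$ and every $\operatorname{dom}f_t^*$. Now (1), (2) and (**R**) give $z=0$, a contradiction.

[(**P2**) and (**P3**)] By (**F**), the set $C$ is finite-dimensional. It is therefore compact and is the convex hull of its extreme points [15, Theorem 8.4 and Corollary 18.5.1]. Helly's theorem for the compact convex sets $C\cap[f_t\le0]$ gives (**P2**), with $N=\dim C+1$.

[(**P4**)] Let $C$ be closed and convex, with $0\in C$ and $N_C(0)=\{0\}$. Then $(C^\circ)^\infty=N_C(0)=\{0\}$. By (**F**) in $X^*$, the set $C^\circ$ is finite-dimensional and compact, so it lies in a polytope. By the bipolar theorem, $C$ is a neighborhood of $0$. After translation, this proves the first assertion.

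For the second, let $x_0$ satisfy all the inequalities strictly. We have $K=\operatorname{cone}\Lambda$, where

$$\Lambda:=\{(a_t,b_t)\mid t\in T\}\cup\{(0,1)\}.$$

This set is compact, hence finite-dimensional, so $\operatorname{conv}\Lambda$ is compact. The form $(v,\alpha)\mapsto\alpha-v(x_0)$ is positive on $\operatorname{conv}\Lambda$, which therefore misses the origin. Consequently $K$ is closed. □

Thus, in this space, condition (**D**) of [8] for the cone $K$ reduces to (**R**) for every countable system.

**Corollary 3.3.** *Assume* MA. *Let $X$ be the space of Theorem 3.1, and let $\sigma$ satisfy* (**A**) *and* (**R**).

(*i*) *If $T$ is countable, then $\sigma$ is consistent if and only if, for each $\lambda\in\mathbb R_+^{(T)}$, the inequality $\sum_t\lambda_tf_t(x)\le0$ has a solution in $C$.*

(*ii*) *If $T$ is countable, $\sigma$ is consistent, $v\in X^*\setminus\{0\}$ and $\alpha\in\mathbb R$, then $v(x)\ge\alpha$ is a consequence of $\sigma$ if and only if*

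$$\sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in C}\Big\{v(x)+\sum_{t}\lambda_tf_t(x)\Big\}\ge\alpha .$$

(*iii*) *If $\sigma$ is consistent, with $T$ arbitrary, then every l.s.c. function $X\to\mathbb R\cup\{+\infty\}$ attains its infimum on the solution set.*

**Proof.** The equivalences in (*i*) and (*ii*) are proved in [8, Theorems 3.5 and 4.4] under (**A**), (**R**) and the solidity of $K$. Solidity holds by (**P1**). In (*iii*), the solution set has trivial recession cone, so it is compact by (**P3**). □

Statement (*i*) goes back to [7] for compact $C\subset\mathbb R^n$ and to Fan [10] for compact $C$ in infinite dimension. Its Euclidean form under (**R**) is [15, Theorem 21.3]. Statement (*iii*) extends [8, Proposition 5.1] to an infinite-dimensional space. The same space also needs no local compactness in Dieudonné's theorem and no interior points in the separation theorem.

**Corollary 3.4.** *Assume* MA, *and let $C_1,C_2$ be nonempty closed convex subsets of the space of Theorem 3.1.*

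(*i*) *If $C_1^\infty\cap C_2^\infty=\{0\}$, then $C_1-C_2$ is closed.*

(*ii*) *If $C_1\cap C_2=\emptyset$, then $\sup_{C_1}v\le\inf_{C_2}v$ for some $v\in X^*\setminus\{0\}$.*

**Proof.** (*i*) By (**L**), one of the sets is finite-dimensional, and hence locally compact. Under this additional hypothesis the assertion is Dieudonné's theorem [17, Theorem 1.1.8].

(*ii*) Take $c_i\in C_i$ and put $P_i:=(C_i-c_i)^\circ$. If both $P_i$ are infinite-dimensional, (**L**) in $X^*$ gives $v\ne0$ with $\mathbb Rv\subset P_1\cap P_2$. Then $v$ is constant on each $C_i$, and either $v$ or $-v$ works.

If some $P_i$ is finite-dimensional, then $C_i$ is invariant under a closed subspace $H$ of finite codimension, and so is $C_1-C_2$. The image of $C_1-C_2$ in $X/H$ is convex and misses the origin. We separate it from the origin there. □

## 4. Closed Convex Sets without Half-Lines

**Theorem 4.1.** *Assume $\mathfrak u<\min\{\mathfrak g,\mathfrak s\}$. For every linearly independent sequence $(e_n)$ in an lcs $X$, at least one of the following statements holds:*

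(*i*) *There are numbers $\rho_n>0$ such that $(\rho_ne_n)$ is bounded.*

(*ii*) *The set $\operatorname{cl}\operatorname{conv}\{e_n\mid n\in\mathbb N\}$ contains an unbounded closed convex set $D$ with $D^\infty=\{0\}$.*

*In particular, no infinite-dimensional lcs satisfies* (**F**).

The difficulty is that taking the closure of a convex set can create lines, as Theorem 3.1 shows. We shall exclude recession directions by means of (1), producing enough functionals that are bounded above on a suitable sequence.

Fix $(e_n)$ and, for $v\in X^*$, put

$$m_v(n):=\max_{k\le n}|v(e_k)| .$$

The first lemma, which holds in ZFC, provides vectors that detect $m_v$ with a loss independent of $v$.

**Lemma 4.2.** *One can assign to each infinite set $A\subset\mathbb N$ vectors $x_n^A\in\operatorname{conv}\{e_1,\dots,e_n\}$ and numbers $\ell^A(n)\ge1$, $n\in\mathbb N$, and to each $v\in X^*$ a set $S_v\subset\mathbb N$, with the following property. If $S_v$ does not split $A$, then*

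$$m_v(n)\le\ell^A(n)\,|v(x_n^A)|\quad\text{for all large }n.\tag{4}$$

**Proof.** For $n,\theta\in\mathbb N$, define

$$s_{n,\theta}:=\sum_{k=1}^n\theta^{k-1},\qquad x_{n,\theta}:=\frac1{s_{n,\theta}}\sum_{k=1}^n\theta^{k-1}e_k,\qquad\ell(n,\theta):=(2\theta+3)^ns_{n,\theta}.$$

We first show that

$$\Theta_v(n):=\{\theta\in\mathbb N\mid m_v(n)>\ell(n,\theta)|v(x_{n,\theta})|\}$$

has fewer than $n$ elements. Let $P(\zeta):=\sum_{k\le n}v(e_k)\zeta^{k-1}$. If $P=0$, the set is empty. Otherwise write $P(\zeta)=a\prod_{i=1}^d(\zeta-r_i)$, with $d<n$ and $r_i\in\mathbb C$.

All but at most $d$ integers $\theta$ satisfy $|\theta-r_i|\ge1/2$ for every $i$. For such $\theta\in\mathbb N$,

$$1+|r_i|\le1+\theta+|\theta-r_i|\le(2\theta+3)|\theta-r_i| .$$

Estimating the coefficients of $P$ by its roots, we obtain

$$m_v(n)\le|a|\prod_{i=1}^d(1+|r_i|)\le(2\theta+3)^n|P(\theta)|=\ell(n,\theta)|v(x_{n,\theta})| .$$

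This proves the claim.

Fix an injection $c$ of the finite subsets of $\mathbb N$ into $\mathbb N$. Given $A$, let $A_n$ consist of the first $2n^2$ elements of $A\cap[n,\infty)$, and put

$$x_n^A:=x_{n,c(A_n)},\qquad\ell^A(n):=\ell(n,c(A_n)).$$

Given $v$, call a set $F$ *$n$-exceptional* if $|F|=2n^2$ and $c(F)\in\Theta_v(n)$. There are fewer than $n$ such sets for each $n$. List all exceptional sets in order of increasing $n$, and choose in each of them two distinct points not chosen before. This is possible because fewer than $n^2$ sets precede an $n$-exceptional one. Let $S_v$ consist of one point from each chosen pair. Then every exceptional set meets both $S_v$ and its complement.

If $S_v$ does not split $A$, then for large $n$ the set $A_n$ lies in $S_v$ or in its complement. So $A_n$ is not $n$-exceptional, which gives (4). □

Guessing finite sets from short lists is a device familiar from Bartoszyński's combinatorial description of Baire category [2].

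The next two lemmas concern families $\mathcal M$ of functions $\mathbb N\to\mathbb R_+$ that are closed under addition. If such a family is not dominating, there are a strictly increasing $h:\mathbb N\to\mathbb N$ and a free ultrafilter $\mathcal V$ such that

$$\{n\mid m(n)\le h(n)\}\in\mathcal V\quad\text{for all }m\in\mathcal M.\tag{5}$$

Indeed, take a strictly increasing $h$ that no member of $\mathcal M$ dominates. Closure under addition makes every finite intersection of the sets in (5) infinite.

For an infinite set $Z\subset\mathbb N$, we write $\nu_Z(n):=\min(Z\cap[n,\infty))$.

**Lemma 4.3.** *Let $\mathcal M_i$, $i\in I$, be fewer than $\mathfrak g$ families, each closed under addition. If their union is dominating, then one of them is dominating.*

**Proof.** Suppose that none is, and take $h_i$ and $\mathcal V_i$ as in (5). Let $\mathcal G_i$ consist of the infinite sets $Z$ such that $\{n\mid\nu_Z(n)>h_i(n)\}\in\mathcal V_i$. This family is stable under finite changes and under passage to infinite subsets.

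Given a partition of $\mathbb N$ into finite intervals, merge consecutive ones into intervals $J_1<J_2<\cdots$ with $h_i(\max J_k)\le\max J_{k+1}$. For some residue $r$ modulo $3$, we have $\bigcup_{k\equiv r}J_k\in\mathcal V_i$. Then $\bigcup_{k\equiv r+2}J_k\in\mathcal G_i$. Hence $\mathcal G_i$ is groupwise dense.

Take $Z\in\bigcap_i\mathcal G_i$. Every $m\in\mathcal M_i$ satisfies $m<\nu_Z$ on a member of $\mathcal V_i$. So no member of the union dominates $\nu_Z$, a contradiction. □

This is the argument by which Blass and Mildenberger [5] bound the cofinality of ultrapowers from below. In the next proof, Steps 1 and 2 follow the analysis of growth types in [4]. Step 3 absorbs an arbitrary loss factor, such as the one in (4).

**Lemma 4.4.** *Assume $\mathfrak u<\min\{\mathfrak g,\mathfrak d\}$. Let $\mathcal M$ be a family of nondecreasing functions $\mathbb N\to\mathbb R_+$, closed under addition, which is neither bounded nor dominating. Then there are an infinite set $Z\subset\mathbb N$ and a subfamily $\mathcal M_0$ of size at most $\mathfrak u$ with the following property.*

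*For every $\ell:\mathbb N\to\mathbb R_+$ and every infinite $B_0\subset Z$, there is an infinite $B\subset B_0$ such that each $m\in\mathcal M$ admits $m_0\in\mathcal M_0$ with*

$$\ell(n)m(n)\le m_0(n)\quad\text{for all large }n\in B .$$

**Proof.** *Step 1: an upper bound.* Take $h_0$ and $\mathcal V$ as in (5), and a free ultrafilter $\mathcal U_0$ with a base of size $\mathfrak u$. Lemma 2.2 gives a finite-to-one $\varphi$ with $\varphi(\mathcal U_0)=\varphi(\mathcal V)$. Put $\psi(n):=\min\varphi^{-1}(\varphi(n))$. This map is finite-to-one, factors through $\varphi$, and satisfies $\psi(n)\le n$. Hence

$$\mathcal U:=\psi(\mathcal U_0)=\psi(\mathcal V)$$

is a free ultrafilter with a base $\mathcal B$ of size at most $\mathfrak u$.

Define the nondecreasing function $h(j):=\max\{h_0(n)\mid\psi(n)\le j\}$. If $m(n)\le h_0(n)$, then $m(\psi(n))\le m(n)\le h(\psi(n))$. Therefore

$$\text{for each }m\in\mathcal M\text{ there is }W\in\mathcal B\text{ such that }m\le h\text{ on }W.\tag{6}$$

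*Step 2: a lower bound.* For $W\in\mathcal B$, let $\mathcal G_W$ consist of the infinite sets $Z$ for which some $m\in\mathcal M$ has the following property: for all large $a\in Z$ and all $b\in Z$ with $b>a$,

$$[a,b)\cap W=\emptyset\ \Longrightarrow\ m(a)\ge b.\tag{7}$$

This family is stable under finite changes and under passage to infinite subsets.

Let $I_1<I_2<\cdots$ be a partition of $\mathbb N$ into finite intervals, and put $p(n):=\max I_{k+1}$ for $n\in I_k$. Since $\mathcal M$ is unbounded, some $m\in\mathcal M$ exceeds $p$ infinitely often. By monotonicity, $m(\min I_k)\ge\max I_k$ for infinitely many $k$. Choose infinitely many such intervals, with a point of $W$ between any two of them. Their union satisfies (7). Hence $\mathcal G_W$ is groupwise dense.

As $\mathfrak u<\mathfrak g$, there is $Z\in\bigcap_{W\in\mathcal B}\mathcal G_W$. Let $m_W$ witness that $Z\in\mathcal G_W$, and put $\mathcal M_0:=\{m_W\mid W\in\mathcal B\}$.

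*Step 3: the set $B$.* Let $\ell$ and $B_0$ be given. We may enlarge $\ell$ so that it is nondecreasing. Let $R(k)$ be the least element of $Z$ greater than $\max\{k,\ell(k)h(k)\}$. The function $R$ is nondecreasing.

For $W\in\mathcal B$, choose $w_1<w_2<\cdots$ in $W$ with $w_{i+1}>R(w_i)$, and put $q_W(j):=w_{j+1}$. An interval of the form $[k,R(k)]$ contains at most one $w_i$. So $W\cap[1,q_W(j)]$ cannot be covered by $j$ such intervals.

Since $\mathfrak u<\mathfrak d$, the functions $q_W$ do not form a dominating family. We can thus choose $B=\{a_1<a_2<\cdots\}\subset B_0$ so sparse that, for each $W\in\mathcal B$, some $j$ satisfies $a_{j+1}>q_W(j)$. It follows that

$$\bigcup_{j}[k_j,R(k_j)]\notin\mathcal U\quad\text{whenever }k_j\ge a_j\text{ for all }j.\tag{8}$$

Otherwise the union would contain some $W\in\mathcal B$. For the corresponding $j$, its first $j$ intervals would then cover $W\cap[1,q_W(j)]$.

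Now let $m\in\mathcal M$. Take $W$ as in (6) and put $k_j:=\nu_W(a_j)$. Then $m(a_j)\le m(k_j)\le h(k_j)$. By (8), there is $W'\in\mathcal B$ with $W'\subset W$ which misses all the intervals $[k_j,R(k_j)]$. Since $W$ misses $[a_j,k_j)$, the set $W'$ misses $[a_j,R(k_j)]$. Both $a_j$ and $R(k_j)$ belong to $Z$, so (7) gives, for all large $j$,

$$m_{W'}(a_j)\ge R(k_j)\ge\ell(k_j)h(k_j)\ge\ell(a_j)m(a_j).\qquad\square$$

**Proof of Theorem 4.1.** Let $\mathcal M$ be the family of all finite sums of functions $m_v$, $v\in X^*$. If $\mathcal M$ is bounded, say by $h\ge1$, then $(e_n/h(n))$ is weakly bounded and hence bounded. So (*i*) holds. Assume from now on that $\mathcal M$ is unbounded.

Call a pair $(A,B)$ of infinite subsets of $\mathbb N$ *adapted* to $v\in X^*$ if $S_v$ does not split $A$ and $\{n\mid v(x_n^A)\ge0\}$ does not split $B$. In this case, by Lemma 4.2, there is $\varepsilon\in\{-1,1\}$ such that

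$$\varepsilon\,v(x_n^A)\le-\frac{m_v(n)}{\ell^A(n)}\quad\text{for all large }n\in B.\tag{9}$$

We claim that a single pair $(A,B)$ has the following property. For every $u\in X^*$ there are $v_1,\dots,v_k\in X^*$, to each of which $(A,B)$ is adapted, such that

$$n\,\ell^A(n)\,m_u(n)\le\sum_{i=1}^km_{v_i}(n)\quad\text{for all large }n\in B.\tag{10}$$

*Case 1: $\mathcal M$ is dominating.* Let $\mathcal B$ be a base, of size $\mathfrak u$, of a free ultrafilter. For $A,B\in\mathcal B$, let $\mathcal M_{A,B}$ consist of the finite sums of those $m_v$ for which $(A,B)$ is adapted to $v$.

Given finitely many subsets of $\mathbb N$, some member of $\mathcal B$ is split by none of them. Choosing first $A$ and then $B$, we see that any finitely many functionals have a common adapted pair in $\mathcal B\times\mathcal B$. Hence $\mathcal M=\bigcup_{A,B}\mathcal M_{A,B}$. Since $\mathfrak u<\mathfrak g$, Lemma 4.3 shows that some $\mathcal M_{A,B}$ is dominating. This pair satisfies (10).

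*Case 2: $\mathcal M$ is not dominating.* Since $\mathfrak u<\mathfrak s\le\mathfrak d$, Lemma 4.4 applies and gives $Z$ and $\mathcal M_0$. The members of $\mathcal M_0$ are sums of functions $m_v$ with $v$ in a set $\Phi\subset X^*$ of size at most $\mathfrak u$.

As $\mathfrak u<\mathfrak s$, there is an infinite set $A$ split by no $S_v$, $v\in\Phi$. For the same reason, there is an infinite $B_0\subset Z$ split by none of the sets $\{n\mid v(x_n^A)\ge0\}$, $v\in\Phi$. Let $B\subset B_0$ be given by Lemma 4.4 for $\ell(n):=n\,\ell^A(n)$. Then $(A,B)$ is adapted to every $v\in\Phi$ and satisfies (10). The claim is proved.

Put

$$D:=\operatorname{cl}\operatorname{conv}\{x_n^A\mid n\in B\},$$

and let $z\in D^\infty$ and $u\in X^*$. Take $v_1,\dots,v_k$ as in (10), with signs $\varepsilon_i$ as in (9), and set $v:=\sum_i\varepsilon_iv_i$. For all large $n\in B$,

$$v(x_n^A)\le-n\,m_u(n)\le-n\,|u(x_n^A)|.\tag{11}$$

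Hence, for each $t\in\mathbb R$, the functional $v+tu$ is nonpositive at $x_n^A$ for all large $n\in B$. It is therefore bounded above on $D$. By (1),

$$v(z)+t\,u(z)\le0\quad\text{for all }t\in\mathbb R ,$$

so that $u(z)=0$. Since $u$ was arbitrary, $z=0$. Taking $u$ with $u(e_1)\ne0$ in (11) gives a functional $v$ which is unbounded below on $D$. This proves (*ii*).

Finally, (**F**) fails in both cases. In case (*i*), the set $\operatorname{cl}\operatorname{conv}\{\rho_ne_n\mid n\in\mathbb N\}$ is bounded and infinite-dimensional. In case (*ii*), the set $D$ is infinite-dimensional, because an unbounded finite-dimensional closed convex set contains a half-line. □

In case (*ii*), the last functional $v$ has no minimizer on $D$, although (**R**) holds. So, under the hypothesis of Theorem 4.1, the phenomenon of [8, Example 5.3] occurs in every lcs containing a linearly independent sequence that no positive rescaling makes bounded.

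For symmetric sets, polarity relates unbounded closed convex sets without half-lines to dense non-barrelled subspaces, and hence to separable quotients [16]. Barrelled spaces without infinite-dimensional separable quotients exist in ZFC [13], and the relative independence of the Banach space problem is the subject of the recent preprint [14]. We use none of these results. Property (**F**) is a different question: it fails in ZFC for every infinite-dimensional normed space and its weak\* dual, because of their unit balls.

## 5. Independence

The next proposition holds in ZFC.

**Proposition 5.1.** *If an lcs $X$ satisfies* (**P1**), (**P2**) *or* (**P3**), *then $X$ satisfies* (**F**). *If $X$ satisfies* (**P4**), *then $X^*$ satisfies* (**F**).

**Proof.** For the first three implications, let $C\subset X$ be closed and convex with $C^\infty=\{0\}$. We may assume that $0\in C$.

[(**P1**) $\Rightarrow$ (**F**)] The system $\{0\le0;\ x\in C\}$ satisfies (**R**), and its characteristic cone is $\operatorname{epi}\delta_C^*$. Being solid, this cone contains a set $(v_0+M^\perp)\times\{\alpha\}$, where $M\subset X$ is a finite-dimensional subspace. For $x\in C$ and $v\in M^\perp$, we get $v_0(x)+tv(x)\le\alpha$ for all $t\in\mathbb R$, so that $v(x)=0$. Hence $C\subset M$.

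[(**P2**) $\Rightarrow$ (**F**)] If $C$ is infinite-dimensional, then for each $N$ it contains a simplex with $N+1$ vertices. The indicator functions of its $N+1$ facets define an inconsistent system whose subsystems with at most $N$ inequalities are consistent.

[(**P3**) $\Rightarrow$ (**F**)] The set $C$ is compact. If it is infinite-dimensional, take $S$ from Lemma 2.1. By Milman's theorem, the extreme points of the compact set $\operatorname{cl}\operatorname{conv}S$ lie in $S$. Then (**P3**) gives $\operatorname{cl}\operatorname{conv}S\subset\operatorname{span}S$, a contradiction.

[(**P4**) $\Rightarrow$ (**F**) for $X^*$] Let $C\subset X^*$ be closed and convex, with $0\in C$ and $C^\infty=\{0\}$. Put

$$P:=\{x\in X\mid v(x)\le1\text{ for all }v\in C\}.$$

By the bipolar theorem, $C=P^\circ$ and $N_P(0)=C^\infty=\{0\}$. By (**P4**), $P$ is a neighborhood of $0$. The Alaoglu–Bourbaki theorem then shows that $C$ is compact.

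If $C$ is infinite-dimensional, take $S\subset C$ from Lemma 2.1. The linear system $\{v(x)\le1,\ v\in S\}$ has a compact index set and continuous coefficients, and the origin satisfies it strictly. Its characteristic cone is therefore closed, so that

$$(\operatorname{cl}\operatorname{conv}S)\times\{1\}\subset K\subset(\operatorname{span}S)\times\mathbb R .$$

This contradicts the choice of $S$. □

**Proof of Theorem 1.1.** Statement (*i*) follows from Theorems 3.1 and 3.2. Under the hypothesis of (*ii*), Proposition 5.1 and Theorem 4.1 show that $X$ or $X^*$ is finite-dimensional. In either case $X$ is finite-dimensional. If ZFC is consistent, then it is consistent with the continuum hypothesis and, by Lemma 2.3, with $\mathfrak u<\min\{\mathfrak g,\mathfrak s\}$. The independence follows. □

**Remark 5.2.** The proof of [(**P1**) $\Rightarrow$ (**F**)] uses a single inequality. Hence Theorem 1.1 remains true if (**P1**) is restricted to finite index sets.

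For arbitrary index sets, on the other hand, (**P1**) fails in ZFC in every infinite-dimensional lcs. Suppose first that $X^*$ admits a discontinuous linear form, with kernel $H$. Then $H$ is dense, so the system $\{v(x)\le0,\ v\in H\}$ satisfies (**R**). Its cone $K=H\times\mathbb R_+$ is not solid. If there is no such form, then $X$ is the algebraic dual of $X^*$. For a Hamel basis $(v_i)$ of $X^*$, the set $\{x\mid|v_i(x)|\le1\text{ for all }i\}$ then violates (**F**).

**Remark 5.3.** The independence is asserted for (**P1**)–(**P4**) as stated, with solidity understood in the weak\*-topology. By Theorems 3.2 and 4.1, it also holds for (**F**). It is not asserted for the individual conclusions of Corollaries 3.3 and 3.4.
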